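# Exact Simulation and Unbiased Derivative Estimation for Discontinuous Functions of Conditional Expectations

Claude

*Autonomous unpublished manuscript*

**Abstract.** The generalized likelihood ratio (GLR) method differentiates $\mathbb E[\varphi(g(X;\theta))]$ for discontinuous $\varphi$, provided that $g$ can be evaluated. In nested simulation $g$ is a conditional expectation, and in general no finite number of inner replications determines even one of its values. We show that the law of $g(X;\theta)$ can nevertheless be sampled exactly. We assume that $g$ has four bounded derivatives and a uniformly full-rank Jacobian, and that $X$ has a known regular density, such as a Gaussian. We also assume that the inner simulation estimates $g$ and these derivatives without bias and with bounded error, and that all bounds are known. The expected number of inner replications per sample is then finite, and for standard Gaussian $X$ it is polynomial in the input and output dimensions. With $k$ more derivatives, the same run gives unbiased estimators of all $\theta$-derivatives up to order $k$, with all moments finite, for every measurable $\varphi$ of polynomial growth. Exact sampling at finite expected cost is impossible with three derivatives, with independent value estimates alone, or with merely sub-Gaussian errors. We also give a localized result for scalar losses and an application with discontinuities at any fixed number of nesting levels.

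**Keywords:** simulation • stochastic derivative estimation • nested simulation • exact sampling • likelihood ratio

## 1. Introduction

Peng et al. (2018) introduced the GLR method for sample performances $\varphi(g(X;\theta))$ with $g$ smooth and $\varphi$ discontinuous. Integration by parts turns the derivative in $\theta$ into a weight computed from derivatives of $g$ at the sampled point. The method, like its extension to distribution sensitivities (Peng et al. 2020), requires exact values of $g$.

Often these are unavailable. For a compound option, one of the applications that motivated GLR, $g$ is the future price of another option. In risk measurement it is the future value of a portfolio. Outside special models, $g$ is a conditional expectation that must be estimated by an inner simulation. Substituting a sample mean biases both the performance and the weight.

Work on nested simulation has concentrated on controlling this bias. For a loss probability at root-mean-square error $\delta$, the cost was reduced from $\delta^{-3}$ (Gordy and Juneja 2010) to about $\delta^{-5/2}$ (Broadie et al. 2011) and then to $\delta^{-2}\log^2\delta$ (Giles and Haji-Ali 2019). Additional structure is exploited by sample recycling (Zhang et al. 2022) and preintegration (Xu and Wang 2026). Randomized multilevel methods remove the bias for smooth outer functions (Blanchet and Glynn 2015), for continuous ones at any depth under smoothness or Lipschitz conditions (Syed and Wang 2023), and for expected excess loss (arXiv:2612.06986). Steckley et al. (2016) estimate the density of $g(X)$ at nonparametric rates. These methods estimate functionals of the law of $g(X)$, and none of them produces a sample from that law.

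We construct such a sample. The key observation is that GLR weights allow the law of $g(X)$ to be written as the law of $g(X')$ plus conditionally Gaussian noise, for a reweighted input $X'$. The error of the inner simulation can be absorbed exactly into that noise. Since GLR involves no function inversion, the reweighting depends only on finitely many inner means at one point, so it too can be carried out exactly.

Several ingredients are borrowed. Weights built from a pseudo-inverse are standard in Malliavin calculus (see Fournié et al. 1999), and Altmayer and Neuenkirch (2015) use integration by parts to smooth payoffs for multilevel Monte Carlo. Our Gaussian subroutine is a Bernoulli factory (Keane and O'Brien 1994) based on Poisson rejection, as in Beskos and Roberts (2005). It is closest to the sampler for Gaussian tilts in Chen et al. (2026). Hiding estimation error in noise that is needed anyway appears in Seita et al. (2018), and removing bias by deconvolution appears in Stefanski (1989).

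Our contributions are as follows.

- Under conditions (A.0)–(A.3), summarized in the abstract, we sample a vector-valued conditional expectation exactly, together with unbiased derivative weights (Theorem 1). To our knowledge, this is the first such sampler with finite expected cost for a nonparametric class of models. The number of derivatives required does not depend on the dimensions.
- We prove that the cost has the optimal order in the inner error bound. We also prove that derivative information, the fourth order of smoothness, and bounded errors cannot be dispensed with (Theorem 2).
- For scalar losses with Gaussian inputs, we allow exponential growth and require a gradient lower bound only near the loss levels of interest (Theorem 3). We also treat a family of contracts with discontinuities at any fixed depth (Theorem 4).

Section 2 develops the theory, Section 3 gives applications, and Section 4 concludes. Proofs are in the appendices.

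## 2. General Theory

### 2.1. Problem Formulation

Let $X\in\mathbb R^n$ have density $f(x;\theta)$, where $\theta$ lies in an open set $\Theta\subset\mathbb R^p$, and let $g:\mathbb R^n\times\Theta\to\mathbb R^m$ with $m\le n$. Fix an integer $k\ge0$. At a given $\theta$, we want a sample from the law of $g(X;\theta)$ and unbiased estimators of

$$\partial_\theta^\beta\,\mathbb E[\varphi(g(X;\theta))],\qquad |\beta|\le k. \tag{1}$$

We usually suppress $\theta$, and for $k=0$ it may be absent.

Let $u(x)\in\mathbb R^d$ list $g$ and its partial derivatives in $(x,\theta)$ of order at most $k+4$. We have access to $g$ only as follows.

**(A.0)** *Inner simulation:* A call at $x$ returns, using fresh randomness, a vector $\xi$ with $\mathbb E[\xi]=u(x)$ and $|\xi-u(x)|\le B(x)$. The function $B$ is known.

Section 3.1 shows how likelihood ratios provide such calls for discontinuous, unbounded inner payoffs. *Cost* means the number of calls. As usual in exact simulation, real arithmetic and draws from known distributions are exact.

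We write $\langle x\rangle=(1+|x|^2)^{1/2}$, and $K\ge1$ is a known constant. In Section 2 and Appendix A, $C$ denotes known quantities that are bounded, for each fixed $k$, by a polynomial in $n,m,p,K$.

### 2.2. Overview of the Sampler

The construction has three ingredients.

*1. Integration by parts.* Let $J$ be the $m\times n$ Jacobian of $g$ in $x$.

**(A.1)** *Rank:* $JJ^T\succeq K^{-2}I$ on $\mathbb R^n\times\Theta$.

Define

$$v_i=J^T(JJ^T)^{-1}e_i,\qquad D_i\rho=-\operatorname{div}(\rho v_i),\qquad L=\sum_{i=1}^mD_i^2.$$

Since $v_i\cdot\nabla(\psi\circ g)=(\partial_i\psi)\circ g$, we have

$$\int(\partial_i\psi)(g)\,\rho\,dx=\int\psi(g)\,D_i\rho\,dx \tag{2}$$

whenever $\psi$ is $C^1$ with $\psi,\nabla\psi$ bounded, and $\rho v_i$ is $C^1$ and integrable together with its divergence.

Set $\mathcal D_j\rho=\partial_{\theta_j}\rho+\sum_iD_i(\rho\,\partial_{\theta_j}g_i)$ and $\rho_\beta=\mathcal D_1^{\beta_1}\cdots\mathcal D_p^{\beta_p}f$. For $|\beta|=1$ and $m=n$, the ratio $\rho_\beta/f$ is the GLR weight.

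*2. Extracting noise.* Identity (2) lets us deconvolve the output law by reweighting the input.

**Example 1.** Suppose that $Lf/f$ is bounded. For small $\epsilon$, the function $f-\epsilon Lf/2$ is a probability density. Draw $X'$ from it. By (2), the characteristic function of $g(X')$ at $\lambda$ is $1+\epsilon|\lambda|^2/2$ times that of $g(X)$. Hence $g(X')+\sqrt{\epsilon T}\,Z$ has exactly the law of $g(X)$, where $T$ is standard exponential, $Z$ is standard normal, and $X',T,Z$ are independent.

*3. Absorbing the inner error.* An unknown mean cannot be computed, but it can be sampled once Gaussian noise has been added.

**Lemma 1.** *Let $\xi_0,\xi_1,\dots$ be i.i.d. in $\mathbb R^d$ with unknown mean $\mu$ and $|\xi_j-\mu|\le B$, where $B$ is known.*

*(i) For $t>0$, an exact $N(\mu,tI)$ sample can be generated from at most $160(1+4dB^2/t)$ of the $\xi_j$ on average.*

*(ii) Let $\Psi$ have bounded continuous derivatives of orders $0$ to $4$. Let $\Gamma$ be gamma distributed with shape $2$ and scale $1$, and let $G\sim N(\mu,\Gamma I)$ given $\Gamma$. Then $\widehat\Psi=[(1-\Delta/2)^2\Psi](G)$ is a bounded unbiased estimator of $\Psi(\mu)$, with expected cost at most $160(1+4dB^2)$.*

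Part (i) performs the last step of Example 1, and part (ii) performs the reweighting. Two obstacles remain. The cost is infinite because $\mathbb E[1/T]=\infty$. Moreover, $Lf/f$ is unbounded for Gaussian inputs. We overcome both by letting the noise variance depend on $x$ and adding a third-order correction.

### 2.3. Technical Details for the Sampler

**(A.2)** *Smoothness:* $g$ is $C^{k+4}$, and its partial derivatives of orders $1$ to $k+4$ are bounded by $K$.

**(A.3)** *Input density:* $f$ is known, positive and $C^{k+3}$. It satisfies $|\partial_x^\alpha\partial_\theta^\beta f|\le K\langle x\rangle^{|\alpha|+2|\beta|}f$ for $|\alpha|+|\beta|\le k+3$, and $\int\langle x\rangle^j\sup_\theta f\,dx<\infty$ for all $j$.

Condition (A.3) holds, locally in $\theta$, for nondegenerate Gaussians with smoothly parameterized mean and covariance.

Let $H$ be the survival function of the gamma law with shape $3/2$. For $s\in(0,1)$, put $w=s\langle x\rangle^2$ and $\kappa=1-1/(4m)$, and define

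$$S=(1-s^{3/2})H(w),\qquad q=-\partial_sS,\qquad a=s(1-s/\kappa)_+e^{-w/\kappa},\qquad b=\partial_sa-S.$$

These are functions of $(s,x)$. With $r=2\kappa-1$, also define

$$\tilde a(s,x)=a(\kappa s,x)=\kappa s(1-s)e^{-w},\qquad \eta_i(z)=r^{-m/2-1}z_i\,e^{-(1/r-1)|z|^2/2}.$$

A *proposal* is a triple $(X,T,Z)$ with $X\sim f$, $Z\sim N(0,I_m)$, and

$$T=\min\{U^{2/3},\,\Gamma'/\langle X\rangle^2\}.$$

Here $U$ is uniform on $(0,1)$, $\Gamma'$ has survival function $H$, and $X,Z,U,\Gamma'$ are independent. Given $X=x$, the variable $T$ has density $q(\cdot,x)$, and

$$\mathbb E[1/T\mid X=x]\le3+2\langle x\rangle^2. \tag{3}$$

Given the triple and $\epsilon\in(0,1]$, let

$$Y=G+\sqrt{\epsilon T/2}\,Z,\qquad G\sim N\big(g(X),(\epsilon T/2)I\big). \tag{4}$$

Finally, set

$$R_\beta(x,s,z)=\frac{\rho_\beta}{f}+\frac{\epsilon}{2}\,\frac{L(b\rho_\beta)}{qf}+\frac{\kappa\epsilon^{3/2}}{\sqrt{8s}}\sum_{i=1}^m\eta_i(z)\frac{D_iL(\tilde a\rho_\beta)}{qf}. \tag{5}$$

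**Lemma 2.** *Assume (A.1)–(A.3), and let $|\beta|\le k$.*

*(i) For every measurable $\varphi$ of polynomial growth, $\mathbb E[\varphi(g(X;\theta))]$ is $C^k$ in $\theta$. Its derivative (1) equals $\mathbb E[\varphi(Y)R_\beta(X,T,Z)]$ under the proposal law.*

*(ii) There are known functions $\Psi_\beta$ on $\mathbb R^d$, depending on $(x,s,z,\epsilon)$, such that*

$$R_0=1+\epsilon\Psi_0(u(x)),\qquad R_\beta=\Psi_\beta(u(x))\quad(\beta\ne0).$$

*Their derivatives of orders $0$ to $4$ are continuous and bounded by $C\langle x\rangle^{2|\beta|}$, uniformly in $s,z,\epsilon$.*

By (ii), we can fix $\epsilon\ge1/C$ such that $\epsilon|\Psi_0|$ and $\epsilon|(1-\Delta/2)^2\Psi_0|$ never exceed $1/2$. Every step of the following algorithm uses fresh calls at $X$.

**Algorithm.**

1. Draw a proposal $(X,T,Z)$.
2. Generate $\widehat\Psi_0$ by Lemma 1(ii). Accept the proposal with probability $(1+\epsilon\widehat\Psi_0)/2$. On rejection, return to Step 1.
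3. Generate $Y$ in (4) by Lemma 1(i).
4. For $1\le|\beta|\le k$, let $W_\beta$ be the estimator of Lemma 1(ii) for the function $\Psi_\beta/(1+\epsilon\Psi_0)$.

**Theorem 1.** *Under (A.0)–(A.3), the algorithm stops almost surely and has the following properties.*

*(i) $Y$ has exactly the law of $g(X;\theta)$.*

*(ii) For $1\le|\beta|\le k$ and every measurable $\varphi$ of polynomial growth,*

$$\mathbb E[\varphi(Y)W_\beta]=\partial_\theta^\beta\,\mathbb E[\varphi(g(X;\theta))].$$

*All moments of $\varphi(Y)W_\beta$ are finite, with bounds independent of $B$.*

*(iii) The expected cost is at most $C\int\langle x\rangle^2(1+B(x)^2)f(x)\,dx$.*

**Remark 1.** For standard Gaussian inputs and constant $B$, the cost is at most $C(1+B^2)$. Repeating the algorithm gives i.i.d. copies of the conditional expectation. Probabilities and their sensitivities are therefore estimated without bias at cost $O(\delta^{-2})$, and order statistics give finite-sample confidence intervals for quantiles. The algorithm does not use $\varphi$, so one set of runs serves all performances.

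**Remark 2.** The output $Y$ is not the value of $g$ at the accepted input. Only its law is exact. Some rank condition is unavoidable: an algorithm that sees finitely many Bernoulli($\mu$) variables has equivalent output laws for all $\mu\in(0,1)$, so it cannot sample $g\equiv\mu$.

### 2.4. Lower Bounds

A *model* consists of $g$ and its inner simulator. An algorithm is *exact* for a class if, on every model in the class, it stops almost surely and returns a sample with the law of $g(X)$. It may choose the points of its calls adaptively. Let $N$ be its cost.

**Theorem 2.** *Let $n=m=1$, $k=0$, $K\ge3$, and $X\sim N(0,1)$.*

*(i) For constant $B>0$, every exact algorithm for the class (A.0)–(A.2) has $\mathbb E[N]\ge B^2/4$ on some model.*

*After any one of the following changes to the class with $B=1$, every exact algorithm has $\mathbb E[N]=\infty$ on some model.*

*(ii) Calls estimate only $g(x)$, and none of its derivatives.*

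*(iii) The order four in (A.0) and (A.2) is replaced by three.*

*(iv) The error bound in (A.0) is replaced by $\mathbb E[\exp(|\xi-u(x)|^2)]\le2$.*

*In case (ii), the same conclusion holds for every unbiased estimator of $\partial_\theta P(g(X)+\theta>1/2)|_{\theta=0}$ whose second moment is bounded over the class.*

**Remark 3.** Part (ii) remains true if any fixed number of derivatives of $g$ is bounded. Thus no allocation or debiasing scheme based on independent value estimates can achieve Theorem 1. Part (iii) is related to the link between smoothness and running time of Bernoulli factories (Holtz et al. 2011). Part (iv) uses a contamination argument like that of Chen et al. (2026, Proposition 4.1).

## 3. Applications

### 3.1. Portfolio Losses (Gordy and Juneja 2010)

In a Black–Scholes model with discrete monitoring, a typical future loss has the form

$$g(x;\theta)=\int h(y)\,\pi(y\mid x;\theta)\,dy.$$

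Here $\pi$ is a Gaussian density with mean $Ax+\mu(\theta)$ and nonsingular covariance $\Sigma(\theta)$, both smooth in $\theta$. The payoff $h$ is measurable and grows at most exponentially, so digital and barrier features are allowed.

To make a call, draw $y$ from the Gaussian density $\pi_2$ with the same mean and twice the covariance. For each required derivative $\partial$, return $h(y)\,\partial\pi/\pi_2$. Locally in $\theta$, these unbiased estimates are bounded by

$$\Lambda(x)=Ke^{K|x|}$$

for a suitable $K$.

Such a loss may grow exponentially, and a hedged portfolio has critical points. The next result permits both.

**Theorem 3.** *Let $m=1$, $k\ge1$, $X\sim N(0,I_n)$, and $y_-<y_+$. Suppose that $g$ is $C^{k+4}$, that its derivatives of orders $1$ to $k+4$ are bounded by $\Lambda(x)$, and that (A.0) holds with $B=\Lambda$. Suppose also that*

$$|\nabla_xg(x;\theta)|\ge1/\Lambda(x)\quad\text{whenever }g(x;\theta)\in[y_--1,\,y_++1].$$

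*(i) For $c\in[y_-,y_+]$, the probability $P(g(X;\theta)>c)$ and its derivatives in $(\theta,c)$ up to order $k$ have bounded unbiased estimators with finite expected cost. Both bounds are uniform in $c$.*

*(ii) Suppose further that $P(g(X)<y_-)$, $P(g(X)>y_+)$, and the density of $g(X)$ on $[y_-,y_+]$ are all at least a known $\delta>0$. Then $\min\{y_+,\max\{y_-,g(X)\}\}$ can be sampled exactly at finite expected cost.*

Part (i) supplies unbiased gradients for probability constraints on a conditional expectation. Part (ii) suffices for a value-at-risk that lies in $(y_-,y_+)$.

### 3.2. Compound Contracts (Peng et al. 2018)

Consider a position in a traded factor together with a payment triggered by the position's own future value, as with a covenant. Let $e\in\mathbb R^n$ be a unit vector, let $X\sim N(0,I_n)$, and let $\varphi_j$ be arbitrary measurable functions with $|\varphi_j|\le1$. Define $V_M(x;\theta)=e\cdot x$ and

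$$V_j(x;\theta)=e\cdot x+\mathbb E\big[\varphi_j\big(V_{j+1}(x+X;\theta)-\theta_j\big)\big],\qquad 0\le j<M.$$

Each level may have a discontinuity, whose location is set by the structural parameter $\theta_j$.

**Theorem 4.** *For every fixed depth $M$, the value $V_0(x;\theta)$ and each of its partial derivatives have unbiased estimators with bounded error, and $V_0(x+X;\theta)$ can be sampled exactly. Each task takes a finite expected number of evaluations of the $\varphi_j$.*

The reason is that our estimators for one level satisfy (A.0) for the next. We do not claim a cost polynomial in $M$.

## 4. Conclusions

Under (A.0)–(A.3), a nested simulation can be replaced by exact i.i.d. sampling with single-run derivative weights. The local form of the GLR weight makes this possible, and the lower bounds show that independent value estimates cannot replace it.

The results require known bounds, and the rank condition in Theorem 1 is uniform, unlike the almost-everywhere condition of Peng et al. (2018). The constants have not been optimized, and we report no numerical experiments. Reducing those constants and determining the best dependence on the nesting depth remain open.

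## Appendix A. Proofs for the Sampler

### Proof of Lemma 1

(i) Suppose first that $t\ge4dB^2$. Put $\lambda=d^{-1/2}$ and $\zeta_j=(\xi_j-\xi_0)/\sqrt t$ for $j\ge1$. Given $\xi_0$, these are i.i.d. with mean $\nu=(\mu-\xi_0)/\sqrt t$, and $|\zeta_j|\le\lambda$.

In one trial, draw $z$ from the density proportional to $e^{-|z|^2/2+\lambda|z|}$, and draw a Poisson variable $N$ with mean $2\lambda|z|$. Using fresh $\zeta_j$, accept $z$ with probability

$$\prod_{j=1}^N\Big(\frac12+\frac{z\cdot\zeta_j}{2\lambda|z|}\Big).$$

Each factor lies in $[0,1]$. Given $z$ and $\xi_0$, the acceptance probability is $e^{-\lambda|z|+z\cdot\nu}$. The first accepted $z$ is therefore $N(\nu,I)$, and $\xi_0+\sqrt t\,z$ is $N(\mu,tI)$.

Let $Z\sim N(0,I_d)$. By Wald's identity, the expected number of $\zeta_j$ used is

$$\frac{\mathbb E[2\lambda|Z|e^{\lambda|Z|}]}{\mathbb E[e^{Z\cdot\nu}]}\le2\,\mathbb E[e^{2\lambda|Z|}]\le2e^4\,\mathbb E[e^{|Z|^2/(4d)}]\le2\sqrt2\,e^4<159.$$

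For general $t$, average $\ell=1+\lfloor4dB^2/t\rfloor$ independent samples of $N(\mu,\ell tI)$.

(ii) Write $P_t$ for convolution with $N(0,tI)$, and let $h(t)=P_t\Psi(\mu)$. By the heat equation,

$$\mathbb E[\widehat\Psi]=\int_0^\infty te^{-t}(h-2h'+h'')\,dt=\int_0^\infty t\,(e^{-t}h)''\,dt=h(0).$$

The cost bound follows from $\mathbb E[1/\Gamma]=1$. ∎

### Proof of Lemma 2

*Step 1: Differentiation.* Call a product of entries of $(JJ^T)^{-1}$ and derivatives of $g$ of positive order a *monomial*. Since $\partial(A^{-1})=-A^{-1}(\partial A)A^{-1}$, induction shows that $\rho_\beta$ is a sum of at most $C$ terms

$$\pm(\partial_x^\alpha\partial_\theta^{\beta'}f)\times\text{monomial},\qquad|\alpha|+|\beta'|\le|\beta|. \tag{6}$$

The monomials have degree bounded in terms of $k$, and they involve derivatives of order at most $|\beta|+1$. This also holds for $|\beta|=k+1$. In particular, $|\rho_\beta|\le C\langle x\rangle^{2|\beta|}f$.

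Put $F_\beta(\theta)=\int\varphi(g)\rho_\beta\,dx$. For $\varphi\in C_c^\infty$, dominated convergence and (2) give $\partial^\beta F_0=F_\beta$ for $|\beta|\le k+1$. Fix $j$ and suppose that $|\varphi(y)|\le\langle y\rangle^j$. Since $g$ grows at most linearly, the $F_\beta$ are bounded locally in $\theta$, uniformly in $\varphi$. Taylor's theorem gives, uniformly in $\varphi$,

$$F_\beta(\theta+h)-F_\beta(\theta)-\sum_ih_iF_{\beta+e_i}(\theta)=O(|h|^2)\qquad(|\beta|<k),$$

and $F_\beta(\theta+h)-F_\beta(\theta)=O(|h|)$ for $|\beta|=k$.

Each left side is the integral of $\varphi$ against a signed measure. Taking the supremum over smooth $\varphi$ bounds the $\langle y\rangle^j$-weighted total variation of that measure. The estimates therefore hold for all measurable $\varphi$ with $|\varphi|\le\langle y\rangle^j$. Hence $F_0$ is $C^k$, and (1) equals $F_\beta$.

*Step 2: Bounds on the kernels.* We claim that, for $s\ne\kappa$,

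$$|\partial_x^\alpha b|\le C\langle x\rangle^{|\alpha|-2}q\quad(|\alpha|\le2),\qquad|\partial_x^\alpha\tilde a|\le C\sqrt s\,\langle x\rangle^{|\alpha|-3}q\quad(|\alpha|\le3). \tag{7}$$

Since $-H'(w)\ge\sqrt w\,e^{-w}$,

$$q\ge(1-s)\langle x\rangle^2\sqrt w\,e^{-w}=(1-s)\sqrt s\,\langle x\rangle^3e^{-w}. \tag{8}$$

For smooth $F$, the chain rule bounds $|\partial_x^\alpha F(w)|$ by a constant times $\sum_{j\le|\alpha|}|F^{(j)}(w)|\,w^j\langle x\rangle^{-|\alpha|}$. Because $w\le(w\wedge1)\langle x\rangle^2$, this gives

$$|\partial_x^\alpha F(w)|\le C\langle x\rangle^{|\alpha|}[F](w),\qquad[F](w):=\max_{0\le j\le3}(w\wedge1)^j|F^{(j)}(w)|. \tag{9}$$

Taking $F=e^{-w}$ and using (8) proves the bound on $\tilde a$.

For $s>\kappa$, we have $b=-(1-s^{3/2})H(w)$ and $w>3/4$. In this range $[H]\le C\sqrt w\,e^{-w}$, and $1-s^{3/2}\le\frac32(1-s)$. So (8) and (9) give the bound on $b$.

For $s<\kappa$,

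$$b=\big(e^{-w/\kappa}-H(w)\big)-\Big(1-\frac s\kappa\Big)\frac w\kappa e^{-w/\kappa}-\frac{2s}\kappa e^{-w/\kappa}+s^{3/2}H(w).$$

Regard each term as a function $F$ of $w$ with $s$ fixed. Each satisfies $[F]\le C\sqrt w\,e^{-w}$. For the first two terms, this holds because $[F]=O(w)$ near zero, $[H]=O(\sqrt w\,e^{-w})$ at infinity, and $1/\kappa-1\ge1/(4m)$. For the last two, use $s\le w\wedge1$. Since $1-s\ge1/(4m)$, the claim (7) follows.

*Step 3: Part (ii).* By (6) and the product rule, $L(b\rho_\beta)$ is a sum of at most $C$ terms

$$\pm(\partial_x^{\alpha_1}b)(\partial_x^{\alpha_2}\partial_\theta^{\beta'}f)\times\text{monomial},$$

where $|\alpha_1|\le2$, $|\beta'|\le|\beta|$, and $|\alpha_1|+|\alpha_2|+|\beta'|\le|\beta|+2$. The factor in front of the monomial is known. By (7) and (A.3), it is at most $C\langle x\rangle^{2|\beta|}qf$ in absolute value.

The same expansion holds for $D_iL(\tilde a\rho_\beta)$ with $3$ in place of $2$. Its known factors are at most $C\sqrt s\,\langle x\rangle^{2|\beta|}qf$, and its monomials involve derivatives of order at most $k+4$. Also, $|\eta_i|\le3\sqrt m$. Thus $(R_0-1)/\epsilon$, and $R_\beta$ for $\beta\ne0$, are sums of at most $C$ monomials with known coefficients bounded by $C\langle x\rangle^{2|\beta|}$.

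It remains to extend each monomial to $\mathbb R^d$. Pass every derivative entry through a smooth bounded function that equals the identity on $[-K,K]$. Replace the inverse of the resulting matrix $A=JJ^T$ by $F(A)$, where $F\in C_c^\infty(\mathbb R)$ and $F(t)=1/t$ on $[K^{-2},nmK^2]$. These changes preserve the value at $u(x)$.

Write $F(A)=\int\hat F(\tau)e^{\mathrm i\tau A}d\tau$. By Duhamel's formula, the $j$th derivative of $F(A)$ along symmetric directions of unit norm is at most $\int|\tau|^j|\hat F(\tau)|\,d\tau$. With standard cutoffs, this is at most $C$ for $j\le4$. This proves (ii).

*Step 4: Part (i).* Let $\varphi\in C_c^\infty$, fix $x$, and put $h(s)=P_{\epsilon s}\varphi(g(x))$. We have $S(0,x)=1$ and $S(1,x)=a(0,x)=a(1,x)=0$. Integrating $(-Sh+ah')'$ gives

$$\varphi(g(x))=\int_0^1(qh+bh'+ah'')\,ds.$$

Here $h'=\frac\epsilon2\Delta P_{\epsilon s}\varphi(g)$ and $h''=\frac{\epsilon^2}4\Delta^2P_{\epsilon s}\varphi(g)$. Multiply by $\rho_\beta$ and integrate over $x$. Apply (2) twice to the second term and three times to the third. The bounds above justify these operations and the use of Fubini's theorem. We obtain

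$$F_\beta=\int_0^1\!\!\int\Big[P_{\epsilon s}\varphi(g)\Big(q\rho_\beta+\frac\epsilon2L(b\rho_\beta)\Big)+\frac{\epsilon^2}4\sum_i(\partial_iP_{\epsilon s}\varphi)(g)\,D_iL(a\rho_\beta)\Big]dx\,ds. \tag{10}$$

The last term vanishes for $s>\kappa$. In that term, substitute $\kappa s$ for $s$.

With $\sigma^2=\epsilon s/2$, we have $P_{\epsilon\kappa s}=P_{r\sigma^2}P_{\sigma^2}$. Differentiating the kernel of $P_{r\sigma^2}$, and changing measure from $N(0,rI)$ to $N(0,I)$, gives

$$(\partial_iP_{\epsilon\kappa s}\varphi)(g(x))=\sigma^{-1}\,\mathbb E[\varphi(Y)\eta_i(Z)\mid X=x,T=s].$$

Also, $P_{\epsilon s}\varphi(g(x))=\mathbb E[\varphi(Y)\mid X=x,T=s]$. Since $(X,T)$ has density $qf$, (10) becomes $F_\beta=\mathbb E[\varphi(Y)R_\beta]$.

Both sides integrate $\varphi$ against signed measures with all moments finite. The identity therefore extends to every measurable $\varphi$ of polynomial growth. ∎

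### Proof of Theorem 1

The probability used in Step 2 of the algorithm lies in $[1/4,3/4]$. Given the proposal, its mean is $R_0/2$. Lemma 2(i) with $\varphi=1$ gives $\mathbb E[R_0]=1$. Each trial thus succeeds with probability $1/2$, and the accepted triple has density $R_0\in[1/2,3/2]$ with respect to the proposal law. Lemma 2(i) with $\beta=0$ now gives (i).

Given the accepted triple, $W_\beta$ is independent of $Y$ and has mean $R_\beta/R_0$. So $\mathbb E[\varphi(Y)W_\beta]$ equals the proposal expectation of $\varphi(Y)R_\beta$, which is (1). Moreover, $|W_\beta|\le C\langle X\rangle^{2|\beta|}$ at the accepted input, whose density is at most $3f/2$. Together with (i) and the Cauchy–Schwarz inequality, this proves (ii).

Steps 2 and 4 have conditional expected cost at most $C(1+B(X)^2)$, and Step 3 at most $C(1+B(X)^2/(\epsilon T))$. Wald's identity, the bound $R_0\le3/2$, and (3) give (iii). ∎

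## Appendix B. Proof of Theorem 2

Index two models by $0$ and $\tau$, and let $P_0,P_\tau$ be the laws of the algorithm's transcript. Suppose that the Kullback–Leibler divergence of a single call is at most $\iota$ at every point. The chain rule for divergence then gives

$$\mathrm{KL}(P_0\|P_\tau)\le\iota\,\mathbb E_0[N]. \tag{11}$$

In parts (i), (iii) and (iv), the calls return derivatives without error.

**(i)** Let $g(x)=x+\tau$, and let a call return $x\pm B/2$ with probabilities $1/2\pm\tau/B$. Then $\iota=2\tau^2/B^2+O(\tau^4)$. The output laws have divergence $\tau^2/2$, which is at most $\mathrm{KL}(P_0\|P_\tau)$. Letting $\tau\to0$ in (11) gives $\mathbb E_0[N]\ge B^2/4$.

**(ii)** Let $g(x)=x+\frac12+\tau\sin\lambda x$, and let a call return $x$ plus a Bernoulli($\frac12+\tau\sin\lambda x$) variable. For fixed $\lambda$ and small $\tau$, this model is in the class, and $\iota=2\tau^2+O(\tau^4)$. Model $0$ does not depend on $\lambda$.

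Let $W$ be a statistic with second moment at most $V$ under all these models. By the Cauchy–Schwarz inequality and the bound $\int(\sqrt{dP_0}-\sqrt{dP_\tau})^2\le\mathrm{KL}(P_0\|P_\tau)$,

$$|\mathbb E_\tau W-\mathbb E_0W|^2\le4V\iota\,\mathbb E_0[N].$$

The derivative of $\mathbb E_\tau W$ at $\tau=0$ is thus at most $(8V\,\mathbb E_0[N])^{1/2}$ in absolute value.

For an exact sampler, take $W=\cos(\lambda(Y-\frac12))$. The derivative is $-\lambda\,\mathbb E[\sin^2\lambda X]$. For the sensitivity estimator, $\mathbb E_\tau W=f(0)/(1+\tau\lambda)$, and the derivative is $-\lambda f(0)$. In both cases, letting $\lambda\to\infty$ gives $\mathbb E_0[N]=\infty$.

**(iii)** *The models.* We use Banach's theorem on lacunary coefficients: any square-summable sequence occurs as the Fourier coefficients, at the frequencies $2^j$, of a real continuous $2\pi$-periodic function (Zygmund 1959, Chapter XII, §7). Choose such a function $h$ with coefficients $1/j$.

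Subtract a trigonometric polynomial so that $h(0)=0$ and $\int_0^{2\pi}y^ih(y)\,dy=0$ for $i=0,1,2$. This is possible because the four functionals are linearly independent, and it changes only finitely many coefficients. Set $h=0$ outside $[0,2\pi]$. Its second antiderivative $\psi$ is $C^2$, is supported in $[0,2\pi]$, and has integral zero.

For small $\gamma>0$, the function $p_0=f+\gamma\psi$ is a positive density. Its characteristic function satisfies

$$\sum_j4^j|\hat p_0(2^j)|=\infty. \tag{12}$$

Let $g_0$ be the increasing map that transports $f$ to $p_0$. It is $C^3$, equals the identity outside $[0,2\pi]$, and tends to the identity in $C^3$ as $\gamma\to0$. For small $\gamma$, the class therefore contains the models $g=g_0+\mu$, $0<\mu<1$, in which a call returns $g_0(x)$ plus a Bernoulli($\mu$) variable. We show that an exact algorithm with $\mathbb E_\mu[N]<\infty$ for all $\mu$ contradicts (12).

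*Localization.* Each $P_\mu(N>\ell)$ is a polynomial in $\mu$, so $\mathbb E_\mu[N]$ is lower semicontinuous. By Baire's theorem, it is bounded on a nondegenerate closed interval $I\subset(0,1)$. Choose a smooth $\chi$ with integral one and support $I'$ in the interior of $I$. Below, $C,c>0$ depend only on $I$ and $\chi$.

Let $b_{\ell,i}(\mu)=\binom\ell i\mu^i(1-\mu)^{\ell-i}$. We claim that

$$\int_{I'}|b_{\ell,i}^{(j)}|\,d\mu\le C\ell^{j/2}\Big(\int_Ib_{\ell,i}\,d\mu+e^{-c\ell}\Big),\qquad0\le j\le3. \tag{13}$$

Logarithmic differentiation gives $|b^{(j)}_{\ell,i}|\le C\ell^{j/2}(1+\sqrt\ell\,|\mu-i/\ell|)^jb_{\ell,i}$ on $I'$. The function $(\ell+1)b_{\ell,i}$ is a beta density whose fourth moment about $i/\ell$ is $O(\ell^{-2})$. So the left side of (13) is at most $C\ell^{j/2}/(\ell+1)$.

If $i/\ell$ is within $\frac12\operatorname{dist}(I',I^c)$ of $I'$, this beta density gives $I$ mass at least $1/2$ for large $\ell$. Otherwise, Hoeffding's inequality makes $b_{\ell,i}$ exponentially small on $I'$. In both cases (13) follows.

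*Fourier estimate.* Let $A_0=\{N\le1\}$ and $A_l=\{4^{l-1}<N\le4^l\}$ for $l\ge1$. Put

$$\delta_l=\int_IP_\mu(A_l)\,d\mu+(4^l+1)e^{-c4^l}.$$

Then $\sum_l4^l\delta_l<\infty$. For $\lambda\ge1$, let $h_l(\mu)=\mathbb E_\mu[e^{\mathrm i\lambda Y};A_l]$.

Condition on the sum of the first $\ell=4^l$ Bernoulli variables. This expresses $h_l$ and $P_\mu(A_l)$ as combinations of the $b_{\ell,i}$, with coefficients independent of $\mu$. The coefficients of $h_l$ are bounded in modulus by those of $P_\mu(A_l)$. By (13), $\int_{I'}|h_l^{(j)}|\,d\mu\le C2^{lj}\delta_l$ for $j\le3$.

Exactness gives $\sum_lh_l(\mu)=e^{\mathrm i\lambda\mu}\hat p_0(\lambda)$. Integrating by parts either zero or three times, we get

$$|\hat p_0(\lambda)|\le\sum_l\Big|\int\chi(\mu)e^{-\mathrm i\lambda\mu}h_l(\mu)\,d\mu\Big|\le C\sum_l\delta_l\min\{1,(2^l/\lambda)^3\}.$$

Since $\sum_{j\ge0}4^j\min\{1,8^{l-j}\}\le C4^l$, the sum in (12) is finite. This is the required contradiction.

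**(iv)** Fix $A>0$. Let $g(x)=x+\tau$, and let a call return $x+A$ with probability $\tau/A$ and $x$ otherwise. The sub-Gaussian bound holds for small $\tau\ge0$, and model $0$ does not depend on $A$.

The runs under models $0$ and $\tau$ can be coupled so that they differ with probability at most $\mathbb E_0[N]\,\tau/A$. Their output laws are at total variation distance $\tau/\sqrt{2\pi}+o(\tau)$. Hence $\mathbb E_0[N]\ge A/\sqrt{2\pi}$ for every $A$. ∎

## Appendix C. Proofs for the Applications

Here $C$ and $C'$ denote known finite constants.

### Proof of Theorem 3

(i) Treat $c\in(y_--\frac12,y_++\frac12)$ as one more parameter, and put $\bar g=g-c$. Choose a smooth $\chi$ that is supported in $(-\frac12,\frac12)$ and equals one near zero. The function $\psi(y)=(1-\chi(y))\mathbf 1\{y>0\}$ is smooth, and

$$P(g>c)=\mathbb E[\psi(\bar g)]+\int\mathbf 1\{\bar g>0\}\,\chi(\bar g)f\,dx.$$

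The first term can be differentiated under the expectation.

For the second, replace $g$ by $\bar g$, define $\rho_\beta$ starting from $\chi(\bar g)f$, and take $\epsilon=1$. Every $\rho_\beta$ is supported where $|\nabla_xg|\ge1/\Lambda$, so its products with the $v_i$ extend by zero without loss of smoothness. The $\rho_\beta$ and their required derivatives are bounded by $C\Lambda^{C'}f$, which is integrable. Steps 1 and 4 of the proof of Lemma 2 therefore apply to bounded $\varphi$. They give

$$\partial^\beta P(g>c)=\mathbb E\big[\partial^\beta\{\psi(\bar g)\}+\mathbf 1\{Y>0\}R_\beta\big].$$

As in Step 3, both $\partial^\beta\{\psi(\bar g)\}$ and $R_\beta$ are finite sums with known coefficients bounded by $C\langle x\rangle^{2k}$. Each summand is a monomial times $\psi^{(j)}(\bar g)$ or $\chi^{(j)}(\bar g)$. Negative powers of $|\nabla_xg|^2$ occur only in the $\chi$-terms.

For fixed $x$, cut off the derivative entries smoothly beyond $\Lambda(x)$, and cut off the negative powers where $|\nabla_xg|<1/\Lambda(x)$. The values at $u(x)$ are unchanged. The resulting functions on $\mathbb R^d$ have derivatives of orders $0$ to $4$ bounded by $C\Lambda(x)^{C'}$.

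Generate $Y$ and estimates of these functions by independent applications of Lemma 1. Given $X=x$, the resulting estimator and its expected cost are both at most $C\Lambda(x)^{C'}$, by (3). Finally, draw $X$ from $N(0,2I)$ and multiply by the likelihood ratio $2^{n/2}e^{-|X|^2/4}$. The estimator is then bounded, and its expected cost remains finite.

(ii) By the argument above, the distribution function of $g(X)$ is $C^1$ near $[y_-,y_+]$. The clipped variable therefore has a density $h\ge\delta$ with respect to the measure $\nu$ consisting of Lebesgue measure on $(y_-,y_+)$ and unit atoms at the endpoints. By (i), each $h(y)$ has an unbiased estimator $W$ with $|W|\le C$. Tossing a coin with probability $(1-W/C)/2$ gives a coin of bias $\varpi=(1-h(y)/C)/2$.

Huber (2016) proved that if $A>1$ and $A\varpi\le1-\gamma$, with $A$ and $\gamma>0$ known, then a coin of bias $A\varpi$ can be generated from at most $9.5A/\gamma$ coins of bias $\varpi$ on average. Apply this with $A=2$ and $\gamma=\delta/C$, and take the complement. This yields a coin of bias $h(y)/C$.

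Propose $y$ from normalized $\nu$ and accept it with this coin. The accepted point has law $h\,d\nu$, and the expected number of proposals is $C(y_+-y_-+2)$. Wald's identity bounds the total cost. ∎

### Proof of Theorem 4

For $j<M$, the function $V_j-e\cdot x$ is a Gaussian convolution of a function bounded by one. Its gradient in $x$ has norm at most $\sqrt{2/\pi}<4/5$. Hence $|\nabla_xV_j|\ge1/5$ for all $j$.

We prove the following by backward induction on $j$. The function $V_j$ is $C^\infty$, and each of its derivatives of positive order has a known bound. For every order, $V_j$ also has a simulator that satisfies (A.0) with constant $B$ and uniformly bounded expected cost. This is clear for $V_M$.

Assume it for $V_{j+1}$, and fix $k$. Apply Lemma 2 with $\epsilon=1$, input $X$, parameter $(x,\theta)$, and $g=V_{j+1}(x+X;\theta)-\theta_j$. Then $V_j$ is $C^k$, and

$$\partial^\beta(V_j-e\cdot x)=\mathbb E[\varphi_j(Y)R_\beta],\qquad|\beta|\le k.$$

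Generate $Y$ and estimate $R_\beta$ by independent applications of Lemma 1. Draw the input from $N(0,2I)$ and multiply by the likelihood ratio, as in the preceding proof. The estimator is at most $C\langle X\rangle^{2k}e^{-|X|^2/4}\le C'$ in absolute value. It uses a uniformly bounded expected number of calls to the simulator for $V_{j+1}$. This provides the simulator for $V_j$ and bounds its derivatives, completing the induction.

Theorem 1, applied to $V_0(x+\cdot\,;\theta)$, gives the exact sample. ∎
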